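\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\pa}{p_{\rm a}}

\begin{document}
\title{A Short Proof of the Offloading Formula for Cache-enabled Heterogeneous Networks with Independently Active Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Helpers with caches can take traffic away from macro base stations (MBSs). Liu and Yang gave a closed form for the probability of successful offloading in a two-tier Poisson network with Rayleigh fading and no noise, treating the helpers as independently active. In this paper, we prove their formula more simply under the same assumptions. We give each base station one random disc that accounts for both association and interference, so that the formula follows from a single void probability. The denominator is a mean disc area, and its helper terms come from the identity $\max\{u,v\}=u+v-\min\{u,v\}$. No serving distance distribution, Laplace transform of the interference, or hypergeometric asymptotics is needed. The proof also shows the signs of the constants. For a fixed activity probability, which covers the limits of high and low user density, this gives short proofs of the optimal caching policy and its monotonicity properties.
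\end{abstract}

\section{Introduction}

A helper is a base station (BS) that serves users from its cache and has no backhaul \cite{femto}. In a heterogeneous network (HetNet), the contents of the caches determine both which BS serves a user and where the interferers can lie. A BS that holds the requested file cannot be much closer than the serving BS, whereas a helper without the file can be anywhere.

In \cite{geo}, random and independent filling of the caches was proposed. In \cite{LY}, Liu and Yang derived the successful offloading probability of this scheme in a two-tier HetNet with biased association, multi-antenna macro BSs (MBSs) and helper idling. That formula is their main result, and their caching policies are deduced from it. The derivation follows \cite{ABG,Jo}. It starts from the tier association probability and the conditional density of the serving distance. It then computes a Laplace transform for each class of interferers, and takes a limit of a hypergeometric function for the class without the file. The analyses in \cite{LYj,Li,Wen} likewise condition on the serving tier and separate the classes of interferers.

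The shortest earlier approach that we know sums over all candidate serving BSs by the Campbell--Mecke formula. In \cite{Dhillon}, this was done for association by instantaneous signal quality. In \cite[Sec.~III]{GH}, it was done for a single tier with nearest-BS association, where it yields the generating functional of the relative distance process. Applied to the model of \cite{LY}, this approach still leaves one interference integral for each class of BSs, over a region that depends on the class.

In this paper, we use the same sum, but first replace the aggregate interference by independent pairwise tests. These tests have the same form as the association rule, so the two merge. The proof differs from the earlier ones in two respects.
\begin{itemize}
\item All BSs are treated at once, whatever their tier, cache or activity. The interference integrals become the area of a disc, and the association probability is a special case of the result instead of an input to it.
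\item The helper constants are $\E Y$ and $-\E\min\{1,Y\}$ for one random variable $Y$. The bounds on the latter, which the optimization needs and which \cite[footnote~3]{LY} states without proof, are then immediate.
\end{itemize}

The ingredients are known. The product form under Rayleigh fading is classical (see \cite{Weber}). In \cite{Guo}, the success probability of a Poisson ad hoc link was observed to have the form of a void probability. The reduction of independent marks to a moment of order $2/\alpha$ is the calculation behind propagation invariance \cite{BK}, and in \cite{KA} it was applied to the larger of two marks to find the strongest path near a wall. Our contribution is the mark \eqref{eq:w}, which joins association and interference, and the resulting proof.

\section{System Model}

We use the model of \cite{LY}. The MBSs (tier 1) and the helpers (tier 2) form independent homogeneous Poisson point processes (PPPs) in the plane, whose union is $\Phi$. Tier $j$ has density $\lambda_j$, power $P_j$, bias $B_j$ and $M_j$ antennas, all positive, with $M_2=1$. We write $\lambda_{j2}=\lambda_j/\lambda_2$ and define $P_{j2}$, $B_{j2}$, $M_{j2}$ likewise. The path-loss exponent is $\alpha>2$, and $\beta\triangleq2/\alpha$. Users have density $\lambda_u$, and the typical user is at the origin.

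File $f\in\{1,\dots,N_f\}$ is requested with probability $p_f\propto f^{-\delta}$, where $\delta>0$. A helper has room for $N_c$ files, $1\le N_c<N_f$, and holds file $f$ with probability $q_f$, independently of the other helpers. An MBS can supply every file. For the requested file, let $c_x\in\{0,1\}$ indicate whether the BS at $x$ can supply it. The serving BS is the almost surely unique maximizer of $c_xP_jB_j|x|^{-\alpha}$. Here and below, $j$ is the tier of $x$.

Let $a_x\in\{0,1\}$ indicate whether $x$ is active. MBSs are always active, and noise is neglected. If the serving BS is a helper at $y$, the signal-to-interference ratio (SIR) is
\begin{equation}
\gamma=\frac{h\,|y|^{-\alpha}}{\sum_{x\in\Phi\setminus\{y\}}a_x\,(P_{j2}/M_{j2})\,g_x\,|x|^{-\alpha}}, \label{eq:sir}
\end{equation}
where $h\sim\exp(1)$ and $g_x$ is gamma distributed with shape $M_j$ and scale $1$. Thus $g_x/M_j$ is the unit-mean gain of \cite{LY}. The gains are independent of one another and of everything else. With $k$ denoting the serving tier, the successful offloading probability at threshold $\gamma_0>0$ is
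\begin{equation}
P_{\rm off}\triangleq\PP(\gamma>\gamma_0,\ k=2).
\end{equation}

Helper idling is described in \cite[App.~A]{LY} by two approximations taken from \cite{Lee,Singh}; see also \cite[Sec.~III-A]{LYj}. We state them as assumptions and make no claim about their accuracy.
\begin{itemize}
\item[(A1)] Each non-serving helper is active with probability $\pa$, independently of everything else.
\item[(A2)] $\pa$ is the probability that a Poisson count with random mean $L$ is nonzero. The load $L$ is gamma distributed with shape $3.5$, and $\E L=\PP(k=2)\lambda_u/\lambda_2$.
\end{itemize}

\section{Optimal Caching Policy}

In this section, we state the offloading formula and then deduce the caching policies from it. The results are numbered as in \cite{LY}. With ${}_2F_1$ the Gauss hypergeometric function, put
\[
F_M(z)\triangleq{}_2F_1[-\beta,M;1-\beta;-z].
\]

\begin{proposition}
In the model of Section II under (A1), for all $\pa\in[0,1]$ and all caching probabilities $\mathbf q=(q_f)$,
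\begin{equation}
P_{\rm off}(\mathbf q)=\sum_{f=1}^{N_f}\frac{p_fq_f}{\CC_1+\CC_2\pa+\CC_3\pa q_f+q_f}, \label{eq:main}
\end{equation}
where
\begin{align*}
\CC_1&=\lambda_{12}(P_{12}B_{12})^\beta\,F_{M_1}\!\Big(\frac{\gamma_0}{M_{12}B_{12}}\Big),\\
\CC_2&=\gamma_0^\beta\,\Gamma(1-\beta)\,\Gamma(M_2+\beta)/\Gamma(M_2),\\
\CC_3&=F_{M_2}(\gamma_0)-\CC_2-1.
\end{align*}
If (A2) also holds, then
\begin{equation}
\pa=1-\bigg(1+\frac{\lambda_u}{3.5\lambda_2}\sum_{f=1}^{N_f}\frac{p_fq_f}{\lambda_{12}(P_{12}B_{12})^\beta+q_f}\bigg)^{-3.5}. \label{eq:pa}
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The proof shows that $\CC_1>0$ and that
\begin{equation}
\CC_2=\E Y,\qquad \CC_3=-\E\min\{1,Y\}, \label{eq:const}
\end{equation}
where $Y=(\gamma_0g/\xi)^\beta$, $g$ is a helper gain, and $\xi\sim\exp(1)$ is independent of $g$. Since $Y>0$ and $\PP(Y<1)>0$, we have
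\begin{equation}
-1<\CC_3<0,\qquad \CC_2+\CC_3\ge0. \label{eq:sign}
\end{equation}
In particular, \eqref{eq:main} is non-increasing in $\pa$.

The content placement problem is
\begin{align*}
\text{\em Problem 1:}\quad\max_{\mathbf q}\ &P_{\rm off}(\mathbf q)\\
\text{s.t.}\ &\textstyle\sum_f q_f\le N_c,\quad 0\le q_f\le1.
\end{align*}
We first treat a constant $\pa$, and then let $\pa$ depend on $\mathbf q$ through \eqref{eq:pa}. Whenever one parameter or ratio is varied below, the others are held fixed.

\subsubsection{Fixed Activity Probability}
Define
\begin{equation}
b\triangleq1+\pa\CC_3,\qquad\kappa\triangleq(\CC_1+\pa\CC_2)/b. \label{eq:kappa}
\end{equation}
By \eqref{eq:sign}, $0<b\le1$ and $\kappa>0$. The objective is $b^{-1}\sum_fp_fq_f/(\kappa+q_f)$.

\begin{proposition}
Under (A1) with $\pa\in[0,1]$ not depending on $\mathbf q$, Problem 1 has the unique solution
\begin{equation}
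q_f^*=\big[\,t\sqrt{p_f}-\kappa\,\big]_0^1, \label{eq:opt}
\end{equation}
where $[\cdot]_0^1$ is truncation to $[0,1]$ and $t>0$ is chosen so that $\sum_fq_f^*=N_c$.
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For $\mathbf q\ne\mathbf 0$, \eqref{eq:pa} tends to $1$ as $\lambda_u/\lambda_2\to\infty$ and to $0$ as $\lambda_u/\lambda_2\to0$. Hence Proposition 2 covers both extreme cases of \cite{LY}.\footnote{In each limit the objective converges monotonically to a continuous function on a compact set, hence uniformly by Dini's theorem. As the limit has a unique maximizer, the solutions of Problem 1 converge to it.} For $\pa=1$, writing $t=\sqrt{\kappa/(b\nu)}$ gives the form in \cite[Prop.~2]{LY},
\[
q_f^*=\bigg[\frac{\sqrt{\CC_1+\CC_2}}{\sqrt\nu\,(\CC_3+1)}\sqrt{p_f}-\frac{\CC_1+\CC_2}{\CC_3+1}\bigg]_0^1 .
\]

The network parameters enter \eqref{eq:opt} only through $\kappa$, which leads to two corollaries.

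\begin{corollary}
In the setting of Proposition 2, raising $\lambda_{12}$ or $P_{12}$ raises $q_f^*-q_{f+1}^*$, provided that both probabilities lie in $(0,1)$ before and after the change.
\end{corollary}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Corollary 1 says that a stronger macro tier makes the placement more skewed.

\begin{corollary}
In the setting of Proposition 2, for all sufficiently large $\gamma_0$, we have $q_f^*=1$ for $f\le N_c$ and $q_f^*=0$ for $f>N_c$.
\end{corollary}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Thus the policy that \cite{LY} obtains as $\gamma_0\to\infty$ is already optimal beyond a finite threshold.

\subsubsection{General Case}
When $\pa$ is given by \eqref{eq:pa}, we follow \cite{LY} and maximize a lower bound on $P_{\rm off}$. Let $\bar p_{\rm a}$ be the largest value of \eqref{eq:pa} over feasible $\mathbf q$. The proof of Proposition 2 uses only $\kappa>0$, so this value is attained at \eqref{eq:opt} with $\kappa$ replaced by $\lambda_{12}(P_{12}B_{12})^\beta$. Putting $\bar p_{\rm a}$ in place of $\pa$ in \eqref{eq:main} gives a lower bound by \eqref{eq:sign}. Its maximizer $\underline{\mathbf q}^*$ is \eqref{eq:opt} with $\pa=\bar p_{\rm a}$.

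\begin{corollary}
Under (A1) and (A2), raising $\lambda_u/\lambda_2$ raises $\underline q_f^*-\underline q_{f+1}^*$, provided that both probabilities lie in $(0,1)$ before and after the change.
\end{corollary}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{A Numerical Example}

In this section, we check the constants in a case that can be computed by hand. Let $\alpha=4$ and $M_1=M_2=B_{12}=\gamma_0=1$. Then $\PP(Y>v)=1/(1+v^2)$. Integrating this over $(0,\infty)$ and over $(0,1)$, we get from \eqref{eq:const} that $\CC_2=\pi/2$ and $\CC_3=-\pi/4$. Hence $\CC_1=\lambda_{12}\sqrt{P_{12}}\,(1+\pi/4)$.

If $\pa=q_f=1$ and $\lambda_{12}\to0$, a request for file $f$ sees an ordinary single-tier network. Its success probability in \eqref{eq:main} tends to $1/(1+\pi/4)\approx0.56$, which is the coverage probability found in \cite{ABG}.

\section{Conclusion}

In this paper, we reproved the offloading formula of Liu and Yang under their assumptions of Poisson locations, Rayleigh fading, no noise and independent helper activity. One random disc per BS reduces the formula to a void probability and a mean area. The same representation gives the signs of the constants, from which the optimal policy at fixed activity and its dependence on the parameters follow by elementary comparisons.

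\appendices
\section{Proof of Proposition 1}

Fix the requested file $f$. The helpers that hold it form a PPP $\Phi_f$ of density $q_f\lambda_2$. We use two textbook properties of the independently marked PPP $\Phi$ \cite[Chs.~4 and 5]{LP}. First, a set of location--mark pairs that contains $m$ points on average is empty with probability $e^{-m}$. Second, the Campbell--Mecke formula states that, for measurable $G\ge0$,
\[
\E\sum_{y\in\Phi_f}G(y,\Phi\setminus\{y\})=q_f\lambda_2\int_{\mathbb R^2}\E\,G(y,\Phi)\,dy .
\]

\emph{Step 1: One disc per BS.}
Give every BS an additional independent mark $\xi_x\sim\exp(1)$. Condition on everything except $h$ and the $\xi_x$, and suppose that a helper $y$ is serving. By \eqref{eq:sir}, $\gamma>\gamma_0$ means $h>\sum_{x\ne y}s_x$, where $s_x=\gamma_0a_x(P_{j2}/M_{j2})g_x(|y|/|x|)^\alpha$. Conditionally,
\[
\PP\Big(h>\sum_{x\ne y}s_x\Big)=\prod_{x\ne y}e^{-s_x}=\PP(\xi_x>s_x\text{ for all }x\ne y).
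\]
We may therefore replace the SIR requirement by the tests $\xi_x>s_x$ without changing the probability of success.

A helper $y\in\Phi_f$ is serving exactly when $(|x|/|y|)^\alpha>c_xP_{j2}B_{j2}$ for all $x\ne y$. The test $\xi_x>s_x$ is another lower bound on the same ratio. So, with
\begin{equation}
w_x\triangleq\Big(P_{j2}\max\Big\{c_xB_{j2},\ \frac{a_x\gamma_0\,g_x}{M_{j2}\,\xi_x}\Big\}\Big)^{\beta}, \label{eq:w}
\end{equation}
the helper $y\in\Phi_f$ is serving and passes all tests exactly when
\begin{equation}
|x|^2>w_x|y|^2\quad\text{for all }x\in\Phi\setminus\{y\}. \label{eq:disc}
\end{equation}
That is, the user lies outside the disc of area $\pi w_x|y|^2$ around every other BS $x$.

\emph{Step 2: One void probability.}
Let $w^{(j)}$ denote the mark \eqref{eq:w} of a tier-$j$ BS, and put $D=\lambda_{12}\E w^{(1)}+\E w^{(2)}$. This is positive, and finite because $\E\xi^{-\beta}=\Gamma(1-\beta)<\infty$. For a fixed location $y$, the mean number of $x\in\Phi$ with $|x|^2\le w_x|y|^2$ is $\pi\lambda_2D|y|^2$. At most one $y\in\Phi_f$ satisfies \eqref{eq:disc}, since such a $y$ is serving. The probability of success is thus the mean number of such $y$, namely
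\begin{equation}
q_f\lambda_2\int_{\mathbb R^2}e^{-\pi\lambda_2D|y|^2}\,dy=\frac{q_f}{D}. \label{eq:qD}
\end{equation}

\emph{Step 3: The mean area.}
For a helper, the marks $c,a\in\{0,1\}$ and $Y=(\gamma_0g/\xi)^\beta$ are independent, and
\[
w^{(2)}=\max\{c,aY\}=c+aY-ca\min\{1,Y\}.
\]
Hence
\begin{equation}
D=\lambda_{12}\E w^{(1)}+\pa\E Y-\pa q_f\,\E\min\{1,Y\}+q_f. \label{eq:D}
\end{equation}
It remains to write the three expectations in the notation of \eqref{eq:main}. By independence, $\E Y=\gamma_0^\beta\,\E g^\beta\,\E\xi^{-\beta}=\CC_2$. For $g$ of shape $M$ and $z\ge0$, we have $\PP(zg/\xi>1/u)=1-(1+zu)^{-M}$, so integrating the tail gives
\begin{align}
\E\max\{1,zg/\xi\}^\beta
&=1+\beta\int_0^1\frac{1-(1+zu)^{-M}}{u^{1+\beta}}\,du\nonumber\\
&=F_M(z). \label{eq:F}
\end{align}
For the last equality, let $(\cdot)_n$ be the rising factorial. When $|z|<1$, the binomial series turns the middle expression into $\sum_{n\ge0}\frac{-\beta}{n-\beta}\frac{(M)_n}{n!}(-z)^n$. This is the series defining $F_M(z)$, because $\frac{-\beta}{n-\beta}=\frac{(-\beta)_n}{(1-\beta)_n}$. Both sides are analytic for $\operatorname{Re}z>-1$, so they agree for all $z\ge0$.

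An MBS has $c=a=1$, so \eqref{eq:F} with $z=\gamma_0/(M_{12}B_{12})$ gives $\lambda_{12}\E w^{(1)}=\CC_1$. With $z=\gamma_0$ it gives
\[
-\E\min\{1,Y\}=\E\max\{1,Y\}-\E Y-1=\CC_3 .
\]
Averaging \eqref{eq:qD} over $f$ now proves \eqref{eq:main}.

Finally, omitting the SIR tests amounts to setting $\gamma_0=0$ in \eqref{eq:w}. Then $D=\lambda_{12}(P_{12}B_{12})^\beta+q_f$, and \eqref{eq:qD} shows that $\PP(k=2)$ is the sum in \eqref{eq:pa}. Under (A2), $\pa=1-\E e^{-L}=1-(1+\E L/3.5)^{-3.5}$, which is \eqref{eq:pa}.

\section{Proof of Proposition 2}

We use the standard termwise Lagrangian argument \cite{Everett}. Since $q/(\kappa+q)=1-\kappa/(\kappa+q)$, the task is to minimize $\sum_fp_f/(\kappa+q_f)$. The sum of \eqref{eq:opt} over $f$ is continuous in $t$ and runs from $0$ to $N_f$, so a suitable $t>0$ exists.

On $q>-\kappa$, the function $p_f/(\kappa+q)+q/t^2$ strictly decreases up to $q=t\sqrt{p_f}-\kappa$ and strictly increases afterwards. Its unique minimizer on $[0,1]$ is therefore $q_f^*$. Summing over $f$, we obtain for every feasible $\mathbf q\ne\mathbf q^*$
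\[
\sum_f\frac{p_f}{\kappa+q_f}-\sum_f\frac{p_f}{\kappa+q_f^*}>\frac{N_c-\sum_fq_f}{t^2}\ge0 .
\]

\section{Proof of Corollaries 1 and 3}

Each of the changes strictly raises $\kappa$. Indeed, raising $\lambda_{12}$ or $P_{12}$ raises $\CC_1$ and leaves $\CC_2$ and $\CC_3$ unchanged. Raising $\lambda_u/\lambda_2$ raises $\bar p_{\rm a}$, and $\kappa$ increases with $\pa$ because $\CC_2>0>\CC_3$.

Suppose that $t$ did not increase. Then no entry of \eqref{eq:opt} would increase, and the $f$th entry, which lies in $(0,1)$, would strictly decrease. This is impossible, as the entries still sum to $N_c$. Hence $t$ increases, and so does the difference $t(\sqrt{p_f}-\sqrt{p_{f+1}})$ of the two entries.

\section{Proof of Corollary 2}

Keeping only the second term of the maximum in \eqref{eq:w} shows that $\CC_1=\lambda_{12}\E w^{(1)}$ is at least a positive constant times $\gamma_0^\beta$. Since $\kappa\ge\CC_1$, all sufficiently large $\gamma_0$ satisfy
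\[
\kappa\Big(\sqrt{p_{N_c}/p_{N_c+1}}-1\Big)\ge1 .
\]
The choice $t=\kappa/\sqrt{p_{N_c+1}}$ in \eqref{eq:opt} then gives $1$ for $f\le N_c$ and $0$ for $f>N_c$. These values sum to $N_c$, so they are optimal by Proposition 2.

\end{document}
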